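\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\FNN}{\mathcal{F}_{\mathrm{NN}}}
\newcommand{\TNN}{\mathcal{T}_{\mathrm{NN}}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sign}{sign}

\title{A Simpler Analysis of the Manifold Two-Sample Test:\\ Neural Networks without Uniform Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

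\begin{document}
\maketitle

\begin{abstract}
Wang, Chen, Zhao, Liao and Xie studied a two-sample test based on a neural network integral probability metric (IPM). Their main theorem gives a type-II risk of order $n^{-(s+\beta)/d}$ for $(s,\beta)$-H\"older densities on a $d$-dimensional manifold. Its proof relies on the approximation theory of deep ReLU networks, the metric entropy of H\"older classes, and chaining. We give a self-contained proof that uses none of these. We show that a critic need not approximate a H\"older function in order to compete with it: taking the values $+1$ and $-1$ on two suitable separated sets is enough. A clipped sum of tent functions does this, and Hoeffding's inequality then controls both risks. The argument recovers the full theorem, with the same threshold and separation condition. It also shows that nine layers suffice at every smoothness level and that the type-II risk is exponentially small.

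\medskip\noindent\textit{Keywords:} Two-sample testing, Integral probability metrics, ReLU networks, Manifold data
\end{abstract}

\section{Introduction}

A two-sample test decides from data whether two unknown distributions coincide. For data in $\RR^D$ with $D$ large, guarantees against general alternatives are weak unless the data have further structure. A common model places the data on a manifold $\cU$ of dimension $d\ll D$, and one then asks for a test whose performance is governed by $d$.

\citet{wang} provide such a test. Its statistic is the largest difference between the two sample means of a \emph{critic}, which ranges over a class $\FNN$ of sparse ReLU networks. Their main theorem bounds the power in terms of the IPM $d_{\cH}$ generated by the H\"older class $\cH=\cH^{s,\beta}(\cU)$. The difficulty is to show that a small network class discriminates as well as $\cH$ does.

They resolve this by quoting the theorem of \citet{chen} that each $f\in\cH$ is uniformly close to a network. The proof of that theorem builds subnetworks that select charts, evaluate local Taylor polynomials and pair the results, using the approximate multiplication of \citet{yarotsky}. The statistical part then uses the metric entropy of $\cH$, two applications of Dudley's integral, and McDiarmid's inequality.

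Uniform approximation is more than the test needs. If $h$ is the difference of the two densities, it suffices to find one network $g$ with $|g|\le1$ for which $\int gh$ is not much smaller than $\int fh$. In this work we find such a $g$ directly, using the smoothness of $h$ that the theorem already assumes.

\subsection{Summary of main results}

We observe independent samples $x_1,\dots,x_n\sim p$ and $y_1,\dots,y_n\sim q$, and test $H_0:p=q$ against $H_1:p\ne q$. Throughout,
\begin{equation}\label{eq:scales}
\gamma=s+\beta,\qquad \epsilon_n=n^{-\frac{\gamma}{2\gamma+d}},\qquad N=n^{\frac{d}{2\gamma+d}}=\epsilon_n^{-d/\gamma}=n\epsilon_n^2 .
\end{equation}

\begin{theorem*}[Informal version of Theorem~\ref{thm:main}]
Let $p$ and $q$ have densities in $\cH$. With the network class and threshold of \citet{wang}, the NN IPM test has the prescribed level and type-II risk $O(n^{-\gamma/d})$. For fixed $p\ne q$ this risk is in fact exponentially small in $n$. The same holds for networks with nine layers and $O(N+D)$ nonzero parameters.
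\end{theorem*}

The proof has three steps, which Table~\ref{tab:compare} sets against the original argument.

\paragraph{Reduction to Two Sets} Given $f\in\cH$ and a small $r>0$, we find two sets at distance at least $r$ with the following property. Every $g$ with $|g|\le1$ that equals $+1$ on the first set and $-1$ on the second satisfies $\int gh\ge\int fh-O(r^\gamma)$. The reason is that both the gain and the loss of $g$ relative to $f$ are controlled by one smooth function, $(1-f^2)h$.

\paragraph{Separation by a Network} After one linear projection, a clipped sum of $O(r^{-d})$ tent functions separates any two such sets. A ReLU network computes this function exactly.

\paragraph{Testing Properties} Hoeffding's inequality for this single network gives the power. The same inequality with a union bound gives the level.

\begin{table}[t]
\centering\footnotesize
\caption{Ingredients of the two proofs}\label{tab:compare}
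\medskip
\begin{tabular}{lll}
\toprule
Task & \citet{wang}, with \citet{chen} & This work\\
\midrule
Compare $\FNN$ with $\cH$ & Uniform approximation of order $\gamma$ & Prescribed signs on two sets\\
Build the network & Chart, Taylor and multiplication subnetworks & Projection and a sum of tents\\
Type-I risk & Network cover, Dudley, McDiarmid & Network cover, Hoeffding\\
Type-II risk & Entropy of $\cH$, Dudley, Markov & Hoeffding for one function\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

The closest earlier idea is the binning lemma of \citet{ingster}, extended to all dimensions by \citet{arias}. It says that averaging a $\gamma$-H\"older function over cells of side $r$ preserves its $L^2$ norm up to a constant factor and an error $O(r^\gamma)$. \citet[Lemma~S.6]{kim} proves an $L^1$ version with factor $1/2$. Our Lemma~\ref{lem:zero} borrows the method behind these results, namely Taylor expansion at a coarser scale and the finite dimensionality of polynomials. \citet{gerber} use the binning lemma to construct separating sets for testing, in the tradition of Scheff\'e's set $\{h>0\}$.

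A constant-factor loss would weaken the separation condition in the theorem of \citet{wang}. The step that we believe to be new is Lemma~\ref{lem:sets}, where the weight $1-f^2$ removes this loss. \citet{park} also bound a H\"older IPM by the IPM of a very simple network class. Their bound loses a constant factor and, at low smoothness, a power that depends on the ambient dimension.

Other proofs of approximation on manifolds are given by \citet{sh19} and \citet[Section~8.3]{pz}. They too rely on emulating local polynomials by networks. The remaining devices in our proof are known. Placing a linear bi-Lipschitz map in front of a network appears in \citet{cai} and \citet{shen}, and random maps of this kind go back to \citet{baraniuk}. Analyzing power through one witness function appears, for example, in \citet{cheng}. Covering a network class by rounding its parameters is standard; see \citet{sh20}. We prove the versions that we need.

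\subsection{Roadmap and notations}

Section~\ref{sec:prelim} collects definitions and standard facts. Section~\ref{sec:main} states the theorem and the comparison between the two IPMs on which it rests. Section~\ref{sec:prop} proves the comparison, Section~\ref{sec:thm} proves the theorem, and Section~\ref{sec:concl} concludes.

We write $\sigma(z)=\max\{z,0\}$, applied entrywise to vectors. Densities and integrals on $\cU$ refer to the Riemannian volume. For a ball $Q\subset\RR^d$, $\avg_Q$ is the Lebesgue average over $Q$. The empirical distributions of the two samples are $\hat p_n$ and $\hat q_n$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Low-dimensional manifold}

Let $\cU\subset\RR^D$ be a compact smooth submanifold without boundary, of dimension $d\ge1$, with a fixed smooth atlas. Let $\rho$ be its geodesic distance, with $\rho=\infty$ between different components. By compactness, geodesics extend for all time, and points at finite distance are joined by a minimizing geodesic.

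\begin{definition}[H\"older Class]
Let $s\ge1$ be an integer and $\beta\in(0,1]$. The class $\cH=\cH^{s,\beta}(\cU)$ consists of the functions $f:\cU\to\RR$ that satisfy the following in each chart $(U,\phi)$ of the atlas. All partial derivatives of $f\circ\phi^{-1}$ of orders $0,\dots,s$ are bounded by $1$ in absolute value, and those of order $s$ are $\beta$-H\"older with constant $1$.
\end{definition}

\begin{definition}[Reach]
The reach $\tau$ of $\cU$ is the largest number such that each point of $\RR^D$ at distance less than $\tau$ from $\cU$ has a unique nearest point in $\cU$.
\end{definition}

We use two standard properties of the reach \citep[Propositions~6.1 and~6.3]{nsw}; for the second, see also \citet{blw}. Every unit-speed geodesic $\xi$ satisfies $\|\xi''\|_2\le1/\tau$. Moreover, $\rho(x,y)\le2\|x-y\|_2$ whenever $\|x-y\|_2\le\tau/2$, so that
\begin{equation}\label{eq:reach}
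\|x-y\|_2\ge\tfrac12\min\{\rho(x,y),\tau\}\qquad\text{for all }x,y\in\cU.
\end{equation}

By compactness, we can fix charts $(U_i,\phi_i)$, $i=1,\dots,I$, from the atlas and compact sets $V_i\subset\phi_i(U_i)$ whose preimages cover $\cU$. We can also fix $\delta_0>0$ and $a\ge1$ such that the closed $\delta_0$-neighborhood $V_i'$ of $V_i$ lies in $\phi_i(U_i)$, and on $V_i'$ the map $\phi_i^{-1}$ multiplies lengths of tangent vectors by factors in $[1/a,a]$.

We call a constant \emph{geometric} if it depends only on $d,s,\beta,\tau,I,a,\delta_0$ and the volume of $\cU$. Such a constant does not depend on $D,n,\eta,p$ or $q$. The letter $C$ denotes a geometric constant that may change from line to line. The choice of charts has three immediate consequences.
\begin{itemize}
\item[(G1)] On $V_i'$, Riemannian volume and Lebesgue measure agree up to a factor $a^d$.
\item[(G2)] If $x\in\phi_i^{-1}(V_i)$ and $\rho(x,y)\le r\le\delta_0/a$, then $y\in U_i$ and $\|\phi_i(x)-\phi_i(y)\|_2\le ar$. In particular, $|f(x)-f(y)|\le\sqrt d\,ar$ for all $f\in\cH$.
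\item[(G3)] Every subset of $\cU$ contains a $\delta$-net for $\rho$ with at most $C(1+\delta^{-d})$ points. Indeed, the balls of radius $\delta/2$ around a maximal $\delta$-separated subset are disjoint, and each has volume at least $\min\{\delta,1\}^d/C$.
\end{itemize}

\subsection{Discrepancy between distributions}

\begin{definition}[Integral Probability Metric]
For a class $\mathcal F$ of bounded functions, set $d_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}(\EE_pf-\EE_qf)$.
\end{definition}

\begin{definition}[Network Class]
The class $\FNN=\FNN(R,\kappa,L,t,K)$ consists of the functions
\[
g(x)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1x+b_1)\cdots+b_{L-1}\big)+b_L
\]
from $\RR^D$ to $\RR$ with $\|g\|_\infty\le R$, width at most $t$, and at most $K$ nonzero parameters (entries of the $W_i$ and $b_i$), each of absolute value at most $\kappa$.
\end{definition}

Put $T_n(g)=\frac1n\sum_{i=1}^n(g(x_i)-g(y_i))$, so that $d_{\FNN}(\hat p_n,\hat q_n)=\sup_{g\in\FNN}T_n(g)$. If $|g|\le1$, then $T_n(g)$ is a sum of $2n$ independent variables, each confined to an interval of length $2/n$. The inequality of \citet{hoeffding} therefore gives, for either choice of sign,
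\begin{equation}\label{eq:hoeffding}
\Pr\big\{\pm(T_n(g)-\EE T_n(g))\ge v\big\}\le e^{-nv^2/4},\qquad v\ge0.
\end{equation}
This is the only concentration inequality that we use.

\section{Main results}\label{sec:main}

The assumptions are those of \citet{wang}.

\begin{assumption}\label{as:manifold}
The manifold $\cU$ lies in $[-B,B]^D$ and has reach $\tau>0$.
\end{assumption}

\begin{assumption}\label{as:density}
The distributions $p$ and $q$ are supported on $\cU$ and have densities $\mathfrak h_p,\mathfrak h_q\in\cH$.
\end{assumption}

The test $\TNN$ rejects $H_0$ when $d_{\FNN}(\hat p_n,\hat q_n)\ge\ell_n$. Recall $\gamma$, $\epsilon_n$ and $N$ from \eqref{eq:scales}.

\begin{theorem}[Test Properties of $\TNN$]\label{thm:main}
Under Assumptions~\ref{as:manifold} and~\ref{as:density}, there is a geometric constant $C_0\ge1$ with the following property. Let $\eta\in(0,1/2)$, $n\ge2$ and $C_1>0$, and let the hyper-parameters satisfy
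\begin{equation}\label{eq:hyper}
\begin{gathered}
R=1,\qquad \max\{2,B\}\le\kappa\le C_1\max\{1,B,\sqrt d,\tau^2\},\qquad 9\le L\le C_1\log(nD),\\
C_0(N+D)\le t\le C_1(N+D),\qquad C_0(N+D)+L\le K\le C_1\big(N\log n+D\log(nD)\big).
\end{gathered}
\end{equation}
Take the threshold
\[
\ell_n=c_1\epsilon_n\log^2n+\sqrt{4\log(2/\eta)}\,n^{-1/2},\qquad c_1=C_2\sqrt D,
\]
where $C_2$ is sufficiently large in terms of $C_1,d,\tau,B$. Then:
\begin{itemize}
\item \emph{Risk}: Under $H_0$, the test rejects with probability at most $\eta$.
\item \emph{Power}: If $\Delta_n:=d_{\cH}(p,q)-(\ell_n+\epsilon_n)>0$, then the type-II risk is at most
\begin{equation}\label{eq:power}
\exp\Big(-\frac{n\Delta_n^2}{4}-\frac{N}{16}\Big)\le\frac{c_3}{\Delta_n}\,n^{-\frac{s+\beta}{d}},
\end{equation}
where $c_3$ depends only on $s,\beta,d$.
\end{itemize}
\end{theorem}

\begin{remark}[Relation to the Original Statement]
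The main theorem of \citet[Section~3.3]{wang} takes $\kappa,L,t,K$ of the orders of the upper bounds in \eqref{eq:hyper}. With large enough implied constants, that choice also satisfies the lower bounds. Theorem~\ref{thm:main} therefore contains their theorem, and the constant $c_2$ that multiplies $\epsilon_n$ in their $\Delta_n$ may be taken to be $1$. Their implied constants come from \citet[Theorem~1]{chen} and, like $C_0$, depend on the manifold and its atlas. For $n=1$ the threshold exceeds $2$ and there is nothing to prove.
\end{remark}

\begin{remark}[High Smoothness]
The original proof uses the estimate $\EE\,d_{\cH}(p,\hat p_n)=O(n^{-\gamma/d})$, which belongs to the regime $\gamma<d/2$; see \citet{schreuder}. It cannot hold for $\gamma>d/2$, since the sample mean of one function with positive variance already fluctuates at order $n^{-1/2}$. Our proof does not use this estimate and covers all $s,\beta,d$.
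\end{remark}

The power bound rests on the following comparison.

\begin{proposition}[A Nine-Layer Critic]\label{prop:critic}
Under Assumptions~\ref{as:manifold} and~\ref{as:density}, for every $\epsilon\in(0,1]$ there is a nine-layer network $g:\RR^D\to[-1,1]$ such that
\[
\EE_pg-\EE_qg\ge d_{\cH}(p,q)-\epsilon.
\]
Its parameters are bounded by $\max\{2,B\}$. Its width and its number of nonzero parameters are at most $C(\epsilon^{-d/\gamma}+D)$.
\end{proposition}

\section{Proof of Proposition~\ref{prop:critic}}\label{sec:prop}

We first reduce the problem to separating two sets, and then separate them by a network.

\subsection{Reduction to two separated sets}

Fix $f\in\cH$, and put
\[
h=\mathfrak h_p-\mathfrak h_q,\qquad w=(1-f^2)h,\qquad
Z_r=\{x\in\cU:\ h(y)=0\text{ for some $y$ with }\rho(x,y)\le r\}.
\]
Since $w$ is smooth and vanishes wherever $h$ does, little of its mass lies in $Z_r$.

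\begin{lemma}[Mass Near the Zero Set]\label{lem:zero}
There is a geometric constant $r_0>0$ such that, for $0<r\le r_0$,
\[
\int_{Z_r}|w|\le\frac15\int_{\cU}|w|+Cr^\gamma.
\]
\end{lemma}

\begin{proof}
Let $\lambda\ge a$ and $\lambda r\le\delta_0$. The constants $C$ below do not depend on $\lambda$. We work in the coordinates of the $i$-th chart.

Take $x\in V_i\cap Z_r$, and let $Q_x\subset V_i'$ be the closed Euclidean ball of radius $\lambda r$ around $x$. By (G2), $w(y)=0$ for some $y\in Q_x$ with $\|x-y\|_2\le ar$. Let $P$ be the Taylor polynomial of $w$ of degree $s$ at $x$. By the product rule, the derivatives of $w$ of order $s$ are $\beta$-H\"older on $Q_x$ with constant $C$. Hence $|w-P|\le C(\lambda r)^\gamma$ on $Q_x$. All norms on polynomials of degree at most $s$ are equivalent, so rescaling from the unit ball gives
\[
\sup_{Q_x}\|\nabla P\|_2\le\frac{C}{\lambda r}\avg_{Q_x}|P|.
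\]
Consequently,
\[
|w(x)|=|w(x)-w(y)|\le ar\sup_{Q_x}\|\nabla P\|_2+C(\lambda r)^\gamma\le\frac C\lambda\avg_{Q_x}|w|+C(\lambda r)^\gamma.
\]
By Fubini's theorem, $\int_{V_i}\avg_{Q_x}|w|\,dx\le\int_{V_i'}|w(x)|\,dx$. Integrating over $V_i\cap Z_r$, using (G1) and summing over $i$, we obtain
\[
\int_{Z_r}|w|\le\frac C\lambda\int_{\cU}|w|+C(\lambda r)^\gamma.
\]
With this $C$, take $\lambda=\max\{a,5C\}$ and $r_0=\delta_0/\lambda$.
\end{proof}

From now on we decrease $r_0$ so that also $r_0\le\min\{1,\tau\}$ and $\sqrt d\,ar_0<1$.

\begin{lemma}[Two Sets Suffice]\label{lem:sets}
For $0<r\le r_0$ there are sets $S_+,S_-\subset\cU$ at geodesic distance at least $r$ with the following property. Every measurable $g:\cU\to[-1,1]$ with $g=\pm1$ on $S_\pm$ satisfies
\[
\int_{\cU}gh\ge\int_{\cU}fh-Cr^\gamma.
\]
\end{lemma}

\begin{proof}
Let $u=f\sign(h)\in[-1,1]$, so that $fh=u|h|$ and $|w|=(1-u)(1+u)|h|$. Define
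\[
Y=Z_r\cap\{u<1/2\},\qquad S_\pm=\{\pm h>0\}\setminus Y.
\]
The zeros of $h$ lie in $Y$, so $S_+$, $S_-$ and $Y$ partition $\cU$.

Suppose that $x\in S_+$, $y\in S_-$ and $\rho(x,y)\le r$. A minimizing geodesic from $x$ to $y$ passes through a zero of $h$, so both points lie in $Z_r$. Neither lies in $Y$, so $f(x)\ge1/2$ and $f(y)\le-1/2$. This contradicts (G2), and the two sets are therefore separated as claimed.

Off $Y$ we have $g=\sign(h)$ and $1+u\le2$. On $Y$ we have $gh\ge-|h|$ and $1-u>1/2$. Hence
\[
(g-f)h=(1-u)|h|\ge\tfrac12|w|\quad\text{off }Y,\qquad
(g-f)h\ge-(1+u)|h|\ge-2|w|\quad\text{on }Y.
\]
Since $Y\subset Z_r$, Lemma~\ref{lem:zero} gives
\[
\int_{\cU}(g-f)h\ge\frac12\int_{\cU}|w|-\frac52\int_{Z_r}|w|\ge-Cr^\gamma.\qedhere
\]
\end{proof}

\subsection{Separating two sets by a network}

A tent function on $\RR^D$ costs order $D$ parameters. To pay this cost only once, we first project to a space of bounded dimension. The derivative estimate in the next proof is Landau's classical interpolation argument.

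\begin{lemma}[Linear Projection]\label{lem:proj}
There is a matrix $A\in\RR^{m\times D}$ with orthonormal rows and $m\le C$ such that
\[
\tfrac14\min\{\rho(x,y),\tau\}\le\|A(x-y)\|_1\le m\,\rho(x,y)\qquad\text{for all }x,y\in\cU.
\]
\end{lemma}

\begin{proof}
Let $E$ be the linear span of a $\tau/64$-net of $\cU$ given by (G3), and let the rows of $A$ be an orthonormal basis of $E$. Then $m\le C$, and the upper bound follows from $\|x-y\|_2\le\rho(x,y)$.

Let $\Pi$ be the orthogonal projection onto $E^\perp$, so that $\|\Pi x\|_2\le\tau/64$ on $\cU$. For a unit-speed geodesic $\xi$, the bound $\|\xi''\|_2\le1/\tau$ gives
\[
\big\|\xi(\theta+\tau/4)-\xi(\theta)-\tfrac\tau4\,\xi'(\theta)\big\|_2\le\tfrac{\tau}{32}.
\]
Applying $\Pi$ yields $\frac\tau4\|\Pi\xi'(\theta)\|_2\le\frac{\tau}{32}+\frac{2\tau}{64}$, that is, $\|\Pi\xi'\|_2\le\frac14$. Thus $\|\Pi(x-y)\|_2\le\min\{\rho(x,y)/4,\tau/32\}$. By \eqref{eq:reach},
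\[
\|A(x-y)\|_1\ge\|A(x-y)\|_2\ge\|x-y\|_2-\|\Pi(x-y)\|_2\ge\tfrac14\min\{\rho(x,y),\tau\}.\qedhere
\]
\end{proof}

\begin{lemma}[Separating Network]\label{lem:net}
Let $0<r\le\min\{1,\tau\}$, and let $S_+,S_-\subset\cU$ be at geodesic distance at least $r$. There is a nine-layer network $g:\RR^D\to[-1,1]$ with $g=\pm1$ on $S_\pm$. Its parameters are bounded by $\max\{2,B\}$. Its width and its number of nonzero parameters are at most $C(r^{-d}+D)$.
\end{lemma}

\begin{proof}
If $S_+$ is empty, take $g=-1$. Otherwise, (G3) gives an $r/(8m)$-net $z_1,\dots,z_J\in S_+$ of $S_+$ with $J\le Cr^{-d}$. Put $M=\lceil16/r\rceil$ and
\[
\psi(x)=\sum_{j=1}^J\sigma\Big(\frac r4-\|A(x-z_j)\|_1\Big),\qquad g(x)=1-\sigma\big(2-M\psi(x)\big).
\]
Since $\psi\ge0$, we have $|g|\le1$. By Lemma~\ref{lem:proj}, $\psi\ge r/8$ on $S_+$ and $\psi=0$ on $S_-$. Hence $g=\pm1$ on $S_\pm$.

The identities $z=\sigma(z)-\sigma(-z)$ and $|z|=\sigma(z)+\sigma(-z)$ show that the following layers compute $g$ exactly.
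\begin{center}\small
\begin{tabular}{clcc}
\toprule
Layer & Output & Width & Nonzero parameters (at most)\\
\midrule
1 & $\sigma(\pm Ax/D)$ & $2m$ & $2mD$\\
2 & $\sigma(\pm A(x-z_j)/D)$, $j\le J$ & $2mJ$ & $6mJ$\\
3 & $\sigma(r/4-\|A(x-z_j)\|_1)/D$, $j\le J$ & $J$ & $(2m+1)J$\\
4 & $\psi/D$ & $1$ & $J$\\
5 & $D$ copies of $\psi/D$ & $D$ & $D$\\
6 & $\psi$ & $1$ & $D$\\
7 & $M$ copies of $\psi$ & $M$ & $M$\\
8 & $\sigma(2-M\psi)$ & $1$ & $M+1$\\
9 & $g$ & $1$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
Every weight has absolute value at most $1$. The only nonzero biases are the entries of $\mp Az_j/D$, which are bounded by $B$, and the numbers $r/(4D)$, $2$ and $1$. The size bounds follow from $m\le C$ and $J+M\le Cr^{-d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critic}]
Choose $f\in\cH$ with $\int_{\cU}fh\ge d_{\cH}(p,q)-\epsilon/2$. Let $r=c\,\epsilon^{1/\gamma}$, where the geometric constant $c\in(0,r_0]$ is small enough that the error $Cr^\gamma$ in Lemma~\ref{lem:sets} is at most $\epsilon/2$. Applying Lemma~\ref{lem:net} to the two sets of Lemma~\ref{lem:sets} gives the required network.
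\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:thm}

\paragraph{Type-I Risk of NN IPM Test}
Here $C'$ denotes constants that depend only on $C_1,d,\tau,B$. Take $C_2\ge5$. If $D>n$, then $\ell_n\ge5\sqrt N\log^22>2$, and the test never rejects. We may therefore assume $D\le n$.

We first replace $\FNN$ by a finite class. After adding zero units, all networks in $\FNN$ share one list of at most $Lt(t+1)$ parameters, since $t\ge D$. Put $\Lambda=\kappa(t+1)$. Inputs from $\cU$ have entries bounded by $B\le\kappa$, so by induction the outputs of layer $i$ are bounded by $\kappa\Lambda^i$. Suppose that corresponding parameters of two networks differ by at most $\delta$. The largest difference $e_i$ between their outputs at layer $i$ then satisfies $e_0=0$ and
\[
e_i\le\kappa t\,e_{i-1}+\delta\,(t\kappa\Lambda^{i-1}+1)\le\Lambda e_{i-1}+\delta\Lambda^i.
\]
Thus $e_L\le L\Lambda^L\delta$, which equals $1/n$ for $\delta=1/(nL\Lambda^L)$.

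Group together the networks in $\FNN$ whose parameters agree after rounding down to multiples of this $\delta$. Let $\cG\subset\FNN$ contain one network from each group. Every member of $\FNN$ is then within $1/n$ of a member of $\cG$, uniformly on $\cU$. A rounded parameter vector has at most $K$ nonzero entries, and each entry has at most $3\kappa/\delta$ possible values. By \eqref{eq:hyper} and $N,D\le n$,
\[
\log|\cG|\le K\log\frac{3\kappa Lt(t+1)}{\delta}\le C'KL\log(n\Lambda)\le C'(N+D)\log^3n.
\]
Since $N+D\le2DN=2Dn\epsilon_n^2$ and $n\ge2$, a sufficiently large $C_2$ ensures that
\[
\ell_n-\frac2n\ge2\sqrt{\frac{\log|\cG|}{n}}+2\sqrt{\frac{\log(2/\eta)}{n}}\ge2\sqrt{\frac{\log(|\cG|/\eta)}{n}}.
\]
Under $H_0$ each $T_n(g)$ has mean zero, so \eqref{eq:hoeffding} and a union bound give
\[
\Pr\big\{d_{\FNN}(\hat p_n,\hat q_n)\ge\ell_n\big\}\le\sum_{g\in\cG}\Pr\big\{T_n(g)\ge\ell_n-2/n\big\}\le\eta.
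\]

\paragraph{Type-II Risk of NN IPM Test}
Let $g$ be the network of Proposition~\ref{prop:critic} for $\epsilon=\epsilon_n/2$. It does not depend on the samples. By \eqref{eq:scales}, its width and its number of nonzero parameters are at most $C_0(N+D)$ for a geometric constant $C_0\ge1$. Its eighth layer is a single nonnegative unit, so we may insert $L-9$ identity layers after it at the cost of one parameter each. Hence $g\in\FNN$, and
\[
\EE T_n(g)\ge d_{\cH}(p,q)-\epsilon_n/2=\ell_n+\Delta_n+\epsilon_n/2.
\]
The test can fail to reject only if $T_n(g)<\ell_n$. By \eqref{eq:hoeffding} and $n\epsilon_n^2=N$, the probability of this event is at most
\[
\exp\Big(-\frac n4\big(\Delta_n+\epsilon_n/2\big)^2\Big)\le\exp\Big(-\frac{n\Delta_n^2}{4}-\frac N{16}\Big).
\]
Finally, $\Delta_n\le d_{\cH}(p,q)\le2$. The inequality in \eqref{eq:power} therefore holds with
\[
c_3=2\sup_{k\ge1}\,k^{\gamma/d}\exp\big(-k^{d/(2\gamma+d)}/16\big)<\infty.
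\]
This proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Conclusion and Additional Discussions}\label{sec:concl}

We proved the main theorem of \citet{wang} from Taylor's theorem, two standard properties of the reach, and Hoeffding's inequality. Smoothness beyond the first order enters only through Lemma~\ref{lem:zero}, which does not involve networks. This is why the depth can stay fixed as $s$ grows.

\paragraph{Role of the Density Assumption}
Uniform approximation yields $d_{\cH}\le d_{\FNN}+2\epsilon$ for arbitrary distributions on $\cU$, and the original proof applies this to $\hat p_n$ and $\hat q_n$. Proposition~\ref{prop:critic} makes no claim in that generality, since it uses Assumption~\ref{as:density}. Nothing is lost in Theorem~\ref{thm:main}, which has this assumption as a hypothesis and needs the comparison only for $p$ and $q$. The other two tests studied by \citet{wang}, the two-step test and the H\"older IPM test, play no part in our argument and are not treated here.

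\end{document}
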